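# Limits of the Optimal Multimarginal Schrödinger Bridge: Every Spanning Tree on One Regularization Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bondar and Halder showed that the best graph structure for a multimarginal Schrödinger bridge (MSB) over $s$ measures is a minimum spanning tree. Its edge weights come from pairwise Sinkhorn computations at a regularization level $\eta$. We show that these weights can be made to run an arbitrary arithmetic program whose input is a function of $\eta$. Uniform measures on $n$ points and costs in $\{0,1\}$ suffice. As a result, there is a single instance, with $n$ polynomial in $s$, in which each of the $s^{s-2}$ spanning trees is the unique optimum for some $\eta$ in a prescribed interval. Already for three measures, the optimal tree can change $2^{\Omega(n)}$ times, and deciding whether one tree is optimal throughout is coNP-hard. At fixed $\eta$, the Bondar–Halder algorithm can need $2^{\Omega(n)}$ Sinkhorn sweeps on costs bounded by $3$, and approximating the optimal MSB within a constant in total variation is PosSLP-hard. Both exponential bounds are tight up to the constant in the exponent, the second when $\exp(-1/\eta)$ is rational.

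## I. Introduction

**The optimal MSB.** Place probability vectors $\mu_1,\dots,\mu_s$ at the vertices of a complete graph. Each edge $e$ carries a nonnegative cost matrix $C_e$ and, for $\eta>0$, the kernel $K_e:=\exp(-C_e/\eta)$. Exponentials, logarithms, squares of vectors and the division $\oslash$ act elementwise. The MSB of a connected graph is the coupling of $\mu_1,\dots,\mu_s$ that minimizes the expected total cost of the edges of that graph, minus $\eta$ times the Shannon entropy $H$. The *optimal MSB* of Bondar and Halder [1] minimizes also over the graph.

For $e=\{\sigma_1,\sigma_2\}$, let

$$\mathtt{SB}_e:=\min_{M\in\Pi(\mu_{\sigma_1},\mu_{\sigma_2})}\mathrm{D_{KL}}(M\,\|\,K_e),\qquad g_e:=\mathtt{SB}_e+H(\mu_{\sigma_1})+H(\mu_{\sigma_2}),\tag{1}$$

where $\Pi$ is the set of couplings and $\mathrm{D_{KL}}(M\|K):=\langle M,\log(M\oslash K)\rangle$. The minimizer $M_e^{\rm opt}$ is the unique coupling of the form $\mathrm{diag}(u)K_e\,\mathrm{diag}(v)$, and the positive scalings $u,v$ are unique up to a scalar [2]. We use two results of [1], which build on [3].

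- The optimal graphs are the minimum spanning trees (MSTs) for the weights $g_e$ [1, Thm. 1].
- The MSB $\boldsymbol M_{\mathcal T}$ of a tree $\mathcal T$ is the Markov chain on $\mathcal T$ with pair marginals $M^{\rm opt}_e$, $e\in\mathcal T$ [1, Cor. 1].

Algorithm 1 of [1] evaluates each $g_e$ by the Sinkhorn recursion and then computes an MST. For supports of size $n$, its stated complexity is $\mathcal O(s^2n^2\|C\|_\infty^2/(\eta^2\log n))$.

**Related works.** For a fixed graph and Gaussian marginals, the MSB depends smoothly on the data [4]. On infinite spaces, the entropic coupling need not converge as $\eta\downarrow0$ [5]. Neither work optimizes the graph. If the edge weights of a complete graph are affine in a parameter, its MST changes only $\mathcal O(s^{7/3})$ times [6]. Exponentially long regularization paths are known for two problems with piecewise linear paths, the support vector machine [7] and the Lasso [8].

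Iteration bounds for the Sinkhorn recursion, such as those of [9], concern a prescribed marginal error. The hardness results of [10] for multimarginal transport need a growing number of marginals. Sinkhorn limits are algebraic, and [11] conjectures an exponential formula for their generic degree. We know of no earlier bound on how the optimal tree depends on $\eta$, or on the precision needed to identify it.

PosSLP is the problem of deciding whether an integer, given by a program that starts from $1$ and uses $+,-,\times$, is positive [12]. The sum-of-square-roots problem reduces to it, and it is not known to lie in NP. See [13] for conditional evidence that it is hard.

We borrow three ideas. Convex programs and fixed points were used to simulate arithmetic in [14], [15]. Replacing squaring by a curved function at doubly exponentially small arguments appears in [16]. Encoding an NP-complete problem in one real variable appears in [17]. The new step here is to carry out such a simulation with Sinkhorn scaling of a two-valued positive matrix, where every gate acts back on its inputs, and to do so for all $\eta$ at once.

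**Motivation.** In [1] the tree is itself the object of interest, for instance as the temporal order of video frames. Two improvements would therefore be valuable. One is to trace the tree over a range of $\eta$, or at least to certify that it does not depend on this user-chosen number. The other concerns precision. The correctness theorem in [1] assumes exact weights, while the complexity bound pays for approximate ones, and one would like a single guarantee covering both. We show what obstructs each improvement.

**Contributions.** Call an instance *binary* if the measures are uniform on disjoint sets of $n$ points and every $C_e\in\{0,1\}^{n\times n}$. Throughout,

$$\theta:=\tanh\frac1{2\eta}\in(0,1).$$

- We show that the weights of a binary instance can follow the squared outputs of any arithmetic program, up to a common affine map (Theorem 1).
- We deduce that one regularization path can visit every spanning tree, that it can have $2^{\Omega(n)}$ changes for $s=3$, and that certifying its constancy is coNP-hard (Theorem 2).
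- For fixed $\eta$, we prove an unconditional lower bound of $2^{\Omega(n)}$ sweeps for Algorithm 1 of [1] (Theorem 3), and PosSLP-hardness of the problem itself (Theorem 4). Proposition 4 gives matching upper bounds for both exponential counts.

**Organization.** Sec. II turns a bimarginal bridge into a layered network. Sec. III programs that network. Sec. IV derives the examples and lower bounds, and Sec. V concludes.

## II. A Bimarginal Bridge as a Network

We write $\|\cdot\|$ for the maximum norm of a vector and the maximum absolute row sum of a matrix. The $\mathbf e_a$ are coordinate vectors. In Secs. II and III, all constants hidden in $\mathcal O(\cdot)$ are absolute. In particular, they do not depend on $\eta$.

### A. From Signed Weights to Binary Costs

Let $S$ be a symmetric $N\times N$ matrix with entries in $[-16,16]$ and $\|S\|\le\rho N$, where $\rho\le1/4$. The matrix $\widehat K:=\mathbf 1\mathbf 1^\top-\theta S/16$ is positive. Let $\Gamma(S)$ be the minimum of $\mathrm{D_{KL}}(M\|\widehat K)$ over couplings with uniform marginals, and define

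$$\Phi_S(z):=\frac{\theta}{16}\,\frac{Sy}{\langle\mathbf 1,y\rangle},\qquad y:=\mathbf 1\oslash(\mathbf 1-z).$$

If $S$ has integer entries, define a binary matrix $C(S)$ of order $n=32N$, indexed by $\{1,\dots,N\}\times\mathbb Z_{32}$, by

$$C(S)_{(a,\xi),(b,\xi')}=1\iff\big((\xi+\xi')\bmod 32\big)<16+S_{ab}.$$

**Proposition 1.** *(i) On the cube $\|z\|\le1/2$, the map $\Phi_S$ is $2\rho$-Lipschitz and bounded by $\rho$. At its unique fixed point, the minimizer defining $\Gamma(S)$ is*

$$M_{ab}=\frac{y_ay_b\widehat K_{ab}}{N\langle\mathbf 1,y\rangle}.\tag{2}$$

*(ii) For integer $S$, the bridge with cost $C(S)$ and uniform marginals has value $\Gamma(S)+\log((1+\theta)/32^2)$ and minimizer*

$$M^{\rm opt}_{(a,\xi),(b,\xi')}=\frac{y_ay_b\,\big(1-\theta(2C(S)_{(a,\xi),(b,\xi')}-1)\big)}{32^2N\langle\mathbf 1,y\rangle}.\tag{3}$$

*Starting from all ones, the $j$th Sinkhorn update produces a scaling proportional to $\mathbf 1\oslash(\mathbf 1-\Phi_S^j(0))$, with each entry repeated $32$ times.*

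*Proof.* On the cube, $2/3\le y_a\le2$ and $\|y-y'\|\le4\|z-z'\|$. Hence $\|\Phi_S\|\le3\rho/16$. Varying the numerator and the denominator separately gives the Lipschitz constant $(6+18)\rho/16\le2\rho$. Next,

$$\widehat Ky=\langle\mathbf 1,y\rangle\,(\mathbf 1-\Phi_S(z)).\tag{4}$$

At the fixed point, the symmetric matrix (2) therefore has row sums $1/N$. It is a diagonal scaling of $\widehat K$, so it is the minimizer.

For (ii), the kernel is $K=(1-\theta(2C(S)-1))/(1+\theta)$. Each row of its $(a,b)$ block sums to $32\widehat K_{ab}/(1+\theta)$. So on vectors that are constant on blocks, $K=K^\top$ acts as a multiple of $\widehat K$. With (4), this gives (3) and the claim about the updates. Finally, block $(a,b)$ of (3) has mass $M_{ab}$, and on it $M^{\rm opt}\oslash K$ equals $(1+\theta)M_{ab}/(32^2\widehat K_{ab})$. This gives the value. ∎

### B. Squaring Layers

Take $m$ *channels*. Some are arranged in layers $0,1,\dots,L$, where $L\ge2$, and the rest are unused. Let $B$ be an integer $m\times m$ matrix with entries in $[-16,16]$ and the following structure.

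- Its only nonzero blocks are $B_1,\dots,B_L$, where $B_k$ has rows in layer $k$ and columns in layer $k-1$.
- The block $B_1$ has a single nonzero entry, equal to $1$.
- For $k\ge2$, we have $B_k\mathbf 1=0$.

A channel is *mute* if its row of $B$ vanishes, and *live* otherwise.

Give each channel $i$ two indices $(i,\pm1)$, so that $N=2m$. For a live channel $o$ in layer $L$ and $r\in[0,1]$, set

$$S^{o,r}_{(i,\alpha),(j,\beta)}:=\alpha B_{ij}+\beta B_{ji}+r\alpha\beta\,\mathbb 1\{i=j=o\}.$$

This matrix is symmetric and has entries in $[-16,16]$. Its norm is at most $R:=2+2\|B\|+2\|B^\top\|$. Put $\rho:=R/N$.

Write the fixed point of $\Phi_{S^{o,r}}$ as $z_{(i,\alpha)}=c_i+\alpha d_i$. Then $y_{(i,\alpha)}=E_i+\alpha F_i$, where

$$E_i=\frac{1-c_i}{(1-c_i)^2-d_i^2},\qquad F_i=\frac{d_i}{(1-c_i)^2-d_i^2}.$$

With $h:=\theta/(16\sum_iE_i)$, the fixed point equation reads

$$d=hBE+hrF_o\mathbf e_o,\qquad c=hB^\top F.\tag{5}$$

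We call $d_i$ the *signal* of channel $i$. Mute channels have signal exactly zero. A subscript $k$ denotes restriction to layer $k$, and $\delta_k:=\|d_k\|$.

**Proposition 2.** *If $\rho$ is below a suitable absolute constant, then for $2\le k\le L$ we have $\delta_k\le\delta_{k-1}^2$ and*

$$\big(I-h^2B_kB_k^\top-hr\,\mathbf e_o\mathbf e_o^\top\big)\,d_k=h\big(B_kd_{k-1}^2+\mathcal O(\delta_{k-1}^3)\big),\tag{6}$$

*where the term containing $r$ is present only for $k=L$.*

*Proof.* By Proposition 1, $|c_i|+|d_i|\le\rho$ and $h\le1/N$. So $h$, $h\|B\|$ and $h\|B^\top\|$ are at most $\rho/2$. Taylor expansion gives

$$E_i=1+c_i+d_i^2+\mathcal O(c_i^2+d_i^4),\qquad F_i=d_i\big(1+\mathcal O(|c_i|+d_i^2)\big).\tag{7}$$

In particular, $|F_i|\le2|d_i|$ and $|E_i-1|\le2(|c_i|+d_i^2)$.

The second equation in (5) gives $c_L=0$ and $\|c_{k-1}\|\le\rho\delta_k$. Since $B_k\mathbf 1=0$, the first gives

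$$\delta_k\le\rho(\rho\delta_k+\delta_{k-1}^2)+\rho\delta_k.$$

Hence $\delta_k\le\delta_{k-1}^2$ for $k\ge2$, and $\|c_k\|\le\delta_k^2$ for $k\ge1$. Now (5) and (7) yield

$$F_k=d_k+\mathcal O(\delta_k^3),\qquad E_{k-1}=\mathbf 1+hB_k^\top d_k+d_{k-1}^2+\mathcal O(\delta_{k-1}^4).$$

Substituting into (5) proves (6) with error $\mathcal O(R\delta_{k-1}^4)$ inside the parentheses. Finally, $R\delta_{k-1}\le R\delta_1\le2hR\le1$. ∎

Each layer thus squares the preceding signals and forms linear combinations of the squares. The term $h^2B_kB_k^\top$ records how a layer acts back on its inputs, and it is far too large to ignore. We will use it once, to measure $\eta$, and elsewhere arrange for it to be scalar on the live channels.

## III. Programming the Edge Weights

A *program* of width $w\ge2$ and length $\ell\ge2$ has registers $x_1,\dots,x_w$, initialized to $(1,t,0,\dots,0)$. It executes $\ell$ instructions $x_a\leftarrow x_b\circ x_{b'}$, with $a\ne1$ and $\circ\in\{+,-,\times\}$. Fix a program, and assign to each edge $e$ a register, whose final content is a polynomial $p_e(t)$.

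### A. Construction of the Network

Let $m$ be the least power of two with $m\ge c_*w^5\ell$, where $c_*$ is a large absolute constant. Prefix the program with $4\log_2(16m)$ doublings of $x_2$. The *extended program* has length $J:=\ell+4\log_2(16m)$, and on input $\tau$ it outputs $p_e((16m)^4\tau)$. Let $x^{(j)}$ be its register vector after $j$ instructions. We build the network in three stages, with $L=3J+2$.

*Attenuation.* Layer $0$ is one mute channel. Each of the layers $1,\dots,2J$ has one live channel followed by two mute ones. For $2\le k\le2J$, the live row of $B_k$ is $(1,-1,0)$.

*Measurement.* Layer $2J+1$ has two live channels, with rows $(1,-1,0)$ and $(0,-1,1)$, followed by a mute channel.

*Computation.* Let $U$ be the $2w^2\times w$ matrix for which $Ux$ lists all $x_a+x_b$ and all $x_a-x_b$. For $0\le j\le J$, layer $2J+2+j$ has one live channel for each row of $U$.

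Let $A_0$ have the three columns $8U\mathbf e_1$, $8U\mathbf e_2$ and $-8U(\mathbf e_1+\mathbf e_2)$, attached to the three channels of the measurement layer. For $j\ge1$, since $x_1=1$, every entry of $Ux^{(j)}$ is a signed sum of at most four products of two entries of $x^{(j-1)}$. Apply the identity $8x_ax_b=2(x_a+x_b)^2-2(x_a-x_b)^2$ to each product. This gives matrices $A_j$, depending only on the program, such that on any input $\tau=\omega^2$,

$$A_0(1,\omega,0)^2=8Ux^{(0)},\qquad A_j\big(Ux^{(j-1)}\big)^2=8Ux^{(j)}.\tag{8}$$

Every $A_j$ has zero row sums and even entries in $[-16,16]$. Moreover, $\|A_j\|\le16$ for $j\ge1$.

We now make the rows of $A_j$ orthogonal and of equal length by appending columns. Each new column is attached to a new mute channel in the preceding layer. The matrix $G:=A_jA_j^\top$ has even entries of size $\mathcal O(1)$. For each $a<b$, append $|G_{ab}|/2$ copies of the pair of columns $\pm(\mathbf e_a-\operatorname{sgn}(G_{ab})\mathbf e_b)$. This cancels the off-diagonal entries of the Gram matrix and leaves its diagonal even. Then append pairs $\pm\mathbf e_a$ until all diagonal entries equal the largest one, $\lambda_j$.

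The result forms the live rows of $B_{2J+2+j}$. These rows still sum to zero, and their Gram matrix is $\lambda_jI$.

Each layer has $\mathcal O(w^4)$ channels. The total $\mathcal O(w^4J)$ is at most $m$ when $c_*$ is large. Also $R=\mathcal O(w^4)$, so

$$\frac1m\le\rho=\mathcal O\Big(\frac1{c_*\ell}\Big),\qquad\lambda_jh^2\le\rho^2.\tag{9}$$

If edge $e$ is assigned register $a$, let $o(e)$ be the channel of layer $L$ that represents $x_a+x_a$. Our binary instance is

$$C_e:=C\big(S^{o(e),1}\big),\qquad n=64m.\tag{10}$$

It does not depend on $\eta$.

### B. Propagation of the Signals

We first take $r=0$. Then $S:=S^{o,0}$ is the same for all edges.

The live signal of layer $1$ is positive by (5). In the attenuation stage, (6) gives

$$(1-2h^2)d_k=hd_{k-1}^2\big(1+\mathcal O(\delta_{k-1})\big)$$

for the live signals, so they stay positive. As $\delta_1\le1/4$, the last one, $\delta:=\delta_{2J}$, satisfies $0<\delta\le2^{-2^{2J}}$.

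For the two live signals of the measurement layer, (6) reads

$$\begin{pmatrix}1-2h^2&-h^2\\-h^2&1-2h^2\end{pmatrix}d=h\delta^2\left(\binom10+\mathcal O(\delta)\right).$$

They therefore equal $\epsilon\,(1,\omega)$, where

$$0<\epsilon\le\delta,\qquad\omega=\frac{h^2}{1-2h^2}+\mathcal O(\delta).$$

Define $t(\eta):=(16m)^4\omega^2$. We have $16mh=\theta(1+\mathcal O(\rho))$ and $m^2\delta\le1/m\le\rho$. Hence

$$t(\eta)=\theta^4+\mathcal O(\rho).\tag{11}$$

The fixed point of a uniform contraction depends continuously on its parameter, and $\epsilon>0$. So $t(\eta)$ is continuous. Because $t$ is defined from the actual signals, the errors of the first two stages do not enter the computation below.

Run the extended program on the input $\omega^2\le1$, so that its outputs are the numbers $p_e(t(\eta))$. Let $\widehat d_j$ be the vector of live signals in layer $2J+2+j$, and let $\widehat d_{-1}:=\epsilon(1,\omega,0)$. Set

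$$\epsilon_{-1}:=\epsilon,\qquad\epsilon_j:=\frac{8h\epsilon_{j-1}^2}{1-\lambda_jh^2}\in(0,\epsilon],\qquad\psi_j:=\widehat d_j/\epsilon_j.$$

Since mute channels carry no signal, (6) becomes

$$\psi_j=\tfrac18A_j\psi_{j-1}^2+\mathcal O\big(\epsilon\|\psi_{j-1}\|^3\big).\tag{12}$$

Put $\Lambda:=2^{2^{J+1}}$, which exceeds any given absolute constant when $c_*$ is large. All registers are bounded by $2^{2^J}$, so $\|Ux^{(j)}\|\le\Lambda-1$. Moreover,

$$\epsilon\le\Lambda^{-2^{J-1}}\le\Lambda^{-2J-14}.$$

Let $\Delta_j:=\|\psi_j-Ux^{(j)}\|$. By (8) and (12), $\Delta_0=\mathcal O(\epsilon)$, and whenever $\Delta_{j-1}\le1$,

$$\Delta_j\le4\Lambda\Delta_{j-1}+\mathcal O(\epsilon\Lambda^3).$$

Induction gives

$$\Delta_j\le\epsilon\Lambda^{2j+4}\le\Lambda^{-10}\qquad(0\le j\le J).\tag{13}$$

### C. From Signals to Edge Weights

Fix $o=o(e)$ and $r\in[0,1]$. Primes denote quantities for $S^{o,r}$, while unprimed quantities still refer to $r=0$. Put $\delta_*:=\delta_{L-1}\le\Lambda\epsilon_{J-1}$. The contraction constant is at most $1/2$, so

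$$\|z'-z\|\le2\|\Phi_{S^{o,r}}(z)-z\|=2hr|F_o|\le\delta_L\le\delta_*^2.$$

Thus $h'=h(1+\mathcal O(\delta_*^2))$ and $(\widehat d_{J-1}')^2=\widehat d_{J-1}^{\,2}+\mathcal O(\delta_*^3)$. Also $c'_o=0$, so $F_o'=d_o'/(1-(d_o')^2)$. Row $o$ of (6), applied to $S^{o,r}$, now gives

$$F_o'=\frac{h\big((A_J\widehat d_{J-1}^{\,2})_o+\mathcal O(\delta_*^3)\big)}{1-\lambda_Jh^2-rh}=\frac{16h\epsilon_{J-1}^2}{1-\lambda_Jh^2-rh}\big(p_e(t)+\mathcal O(\Lambda^{-9})\big).\tag{14}$$

The second equality uses (8), (13), $(Ux^{(J)})_o=2p_e(t)$ and $\delta_*^3\le\Lambda^3\epsilon\,\epsilon_{J-1}^2$.

The minimum defining $\Gamma(S^{o,r})$ is over a fixed compact set and has a unique minimizer. Its objective has a jointly continuous derivative in $r$. So the envelope theorem applies, and by (2),

$$\frac{\mathrm d}{\mathrm dr}\Gamma(S^{o,r})=\frac\theta{16}\,\frac{\big(y'_{(o,1)}-y'_{(o,-1)}\big)^2}{N\langle\mathbf 1,y'\rangle}=\frac{h'(F'_o)^2}{m}.$$

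Insert (14) and integrate. Since $|p_e(t)|\le\Lambda$ and $\delta_*^2\le\Lambda^{-10}$, we obtain

$$\Gamma(S^{o,1})-\Gamma(S)=\kappa\big(p_e(t)^2+\mathcal O(\Lambda^{-8})\big),\qquad\kappa:=\frac{256h^3\epsilon_{J-1}^4}{m}\int_0^1\frac{\mathrm dr}{(1-\lambda_Jh^2-rh)^2}.\tag{15}$$

Neither $\Gamma(S)$ nor $\kappa$ depends on $e$, and $0<\kappa\le\epsilon$. By Proposition 1(ii), $g_e-\Gamma(S^{o(e),1})$ does not depend on $e$ either. Together with (9), (11) and (15), this proves our main result.

**Theorem 1.** *Given a program of width $w$ and length $\ell$ with outputs $p_e(t)$, the binary instance (10) has $n=\Theta(w^5\ell)$ and can be built in time polynomial in $s,w,\ell$. There are functions $t,\gamma,\kappa$ of $\eta$, with $t$ continuous, such that for every $\eta>0$ and every edge $e$,*

$$|t-\theta^4|\le\frac1\ell,\qquad0<\kappa\le2^{-2^\ell},\qquad\left|\frac{g_e-\gamma}{\kappa}-p_e(t)^2\right|\le2^{-2^\ell}.$$

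*In particular, $p_e(t)^2+\frac12\le p_f(t)^2$ implies $g_e<g_f$.*

**Remark 1 (Squared Euclidean cost).** Any instance with costs in $\{0,1,2,3\}$ can be realized by squared Euclidean distances in polynomial dimension, up to one additive constant. For two points of different supports with cost $q$, create $2(3-q)$ coordinates that equal $1/2$ at these two points and $0$ elsewhere. Add private coordinates of value $1/2$ to equalize all norms. The additive constant changes neither the optimal trees nor their bridges. So all our lower bounds hold for this ground cost.

### D. Different Trees Give Distant Bridges

The weights in Theorem 1 are very close to one another. The bridges they select are not.

**Proposition 3.** *In the instance (10), the mean of $C_e$ under $\boldsymbol M_{\mathcal T}$ is $\frac12-\frac\theta2+\mathcal O(s/\ell)$ if $e\in\mathcal T$. Otherwise it is at least $\frac12-\frac\theta4-\mathcal O(s/\ell)$. Hence, when $\ell\theta/s$ exceeds an absolute constant, the bridges of distinct trees are at total variation distance at least $\theta/5$.*

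*Proof.* Let $C^0:=C(0)$, with optimal coupling $M^0=n^{-2}(1-\theta(2C^0-1))$. The matrices $C_e$ and $C^0$ differ in at most a fraction $\rho$ of their entries. By (3), $M_e^{\rm opt}$ is within $\mathcal O(\rho)$ of $M^0$ in total variation.

Replacing one transition at a time shows that $\boldsymbol M_{\mathcal T}$ is within $\mathcal O(s\rho)$ of the Markov chain with $M^0$ on every edge. All pair marginals of that chain are bounded by $2n^{-2}$. So, up to $\mathcal O(s\rho)$, it suffices to compute the mean of $C^0$ under that chain.

Let $V$ be a $32\times32$ block of $(2C^0-1)/32$. The $\mathbb Z_{32}$ components have transition matrix $\mathbf 1\mathbf 1^\top/32-\theta V$, and $V\mathbf 1=0$. For vertices at distance $k$ in $\mathcal T$, the mean of $2C^0-1$ is therefore $(-\theta)^k\operatorname{tr}V^{k+1}$.

The matrix $V$ is symmetric with $\operatorname{tr}V^2=1$, which settles $k=1$. Shifting both indices by $8$ turns $V$ into $-V$, so its spectrum is symmetric about zero. Its odd powers are thus traceless, and its squared eigenvalues are at most $1/2$. Hence $|\operatorname{tr}V^{k+1}|\le1/2$ for $k\ge2$. ∎

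## IV. Examples and Lower Bounds

Constants may now depend on the fixed value or interval of $\eta$. We can pad a program with the idle instruction $x_2\leftarrow x_2\times x_1$, so $\ell$ is as large as needed. For $s=3$, we name the edges $12$, $13$, $23$, and an optimal tree omits a heaviest edge.

### A. The Regularization Path

**Theorem 2.** *Fix an interval $\mathcal I=[\eta_1,\eta_2]$ with $0<\eta_1<\eta_2$.*

*(i) For each $s\ge3$, there is a binary instance with $n=s^{\mathcal O(1)}$ in which every one of the $s^{s-2}$ spanning trees is the unique optimum for some $\eta\in\mathcal I$.*

*(ii) For $s=3$ and arbitrarily large $n$, there are binary instances whose optimal tree changes $2^{\Omega(n)}$ times on $\mathcal I$.*

*(iii) For binary instances with $s=3$, it is coNP-hard to decide whether one tree is optimal for all $\eta\in\mathcal I$.*

*Proof.* The function $\theta^4$ is strictly monotone in $\eta$. So for all large $\ell$, the set $t(\mathcal I)$ contains a nondegenerate interval that depends only on $\mathcal I$. We can thus fix integers $q_0,q_1$ such that $\chi_1:=q_1t+q_0$ takes every value in $[-2,2]$ on $\mathcal I$.

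For an integer $Q\ge10$, define $\chi_{k+1}:=Q(\chi_k^2-1)$. Given signs $\varsigma\in\{\pm1\}^\nu$, solve this recursion backward by

$$\chi_\nu=\varsigma_\nu,\qquad\chi_k=\varsigma_k\sqrt{1+\chi_{k+1}/Q}.$$

All terms lie in $[-2,2]$. Hence for each $\varsigma$, there is an $\eta\in\mathcal I$ at which

$$|\chi_k-\varsigma_k|\le|\chi_k^2-1|\le2/Q\qquad(1\le k\le\nu).\tag{16}$$

(i) Take $Q=10$ and $\nu=\binom s2$. Assign the output $\chi_k+1$ to the $k$th edge. This program has width and length $\mathcal O(s^2)$. Given a tree, choose $\varsigma_k=-1$ exactly on its edges. By (16), $p_e^2\le1/25$ on the tree and $p_e^2\ge81/25$ off it. By Theorem 1, every tree edge is lighter than every other edge.

(ii) Use instead the recursion $\chi_{k+1}:=\chi_k^2-2$, with

$$(p_{12},p_{13},p_{23})=(0,\,1,\,\chi_{\nu+1}+2).$$

The width is $\mathcal O(1)$ and $n=\Theta(\nu)$. If $\chi_1=2\cos\varphi$, then $\chi_{\nu+1}=2\cos(2^\nu\varphi)$. By the intermediate value theorem, $p_{23}$ alternates between $4$ and $0$ along a monotone sequence of $2^\nu+1$ points of $\mathcal I$. The unique heaviest edge alternates accordingly between $23$ and $13$.

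(iii) The NP-complete problem PARTITION asks whether positive integers $a_1,\dots,a_\nu$ admit signs with $\sum_ka_k\varsigma_k=0$. Put $\bar a:=\sum_ka_k$, use the first recursion with $Q=10\bar a\nu$, and set

$$P:=\Big(\sum_ka_k\chi_k\Big)^2+\bar a^2\sum_k(\chi_k^2-1)^2,\qquad(p_{12},p_{13},p_{23})=(0,\,1,\,4P).$$

Integer constants are built by doubling and adding, so the program has polynomial size.

Suppose there is no partition. For any $t$, let $\varsigma_k$ be a sign of $\chi_k$. Then

$$1\le\Big|\sum_ka_k\varsigma_k\Big|\le\Big|\sum_ka_k\chi_k\Big|+\bar a\max_k|\chi_k^2-1|\le\sqrt{2P}.$$

So $p_{23}\ge2$, and edge $23$ is the unique heaviest edge for every $\eta$.

Suppose $\varsigma$ is a partition. Then (16) gives an $\eta$ with $P\le(1+\nu)(2\bar a/Q)^2\le2/25$, where edge $13$ is the unique heaviest. The all-plus signs give another $\eta$ with $P\ge16/25$, where edge $23$ is the unique heaviest. So no tree is optimal throughout. ∎

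### B. The Number of Sinkhorn Sweeps

A *sweep* is a row update followed by a column update. Algorithm 1 of [1] *with $k$ sweeps* starts each edge from all-ones scalings and obtains a matrix $M^{(k)}$. It then uses $\mathrm{D_{KL}}(M^{(k)}\|K_e)$ in place of $\mathtt{SB}_e$. We will use the identity

$$\mathrm{D_{KL}}(M\|K)-\mathtt{SB}=\mathrm{D_{KL}}(M\|M^{\rm opt})+\big\langle M-M^{\rm opt},\,\log(M^{\rm opt}\oslash K)\big\rangle.\tag{17}$$

**Theorem 3.** *Fix $\eta>0$. For arbitrarily large $n$, there are three uniform measures on $n$ points and costs in $\{0,1,2,3\}$ with the following properties. The three weights are distinct, yet for every $1\le k\le2^{\Omega(n)}$, Algorithm 1 with $k$ sweeps discards the lightest edge. The bridge of the returned tree is at total variation distance at least $\theta/5$ from the optimal MSB.*

*Proof.* Apply Theorem 1 with constant width, length $\ell$, and outputs $(p_{12},p_{13},p_{23})=(0,1,2)$. Then

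$$g_{12}<g_{13}<g_{23}\le g_{12}+5\cdot2^{-2^\ell}.$$

Double each support, and use the costs $(C_e)_{ab}+(D_e)_{ij}$, where

$$D_{12}=\begin{pmatrix}0&2\\2&2\end{pmatrix},\qquad D_{13}=D_{23}=\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$

The supports have size $\Theta(\ell)$. Kernels, iterates and bridges are now tensor products. Both the true and the computed values are sums over the two factors.

We have $(D_{12})_{ij}=(D_{13})_{ij}+f_i+f_j$ with $f=(-\frac12,\frac12)$. So the three small factors have the same true value, and the order of the true weights is unchanged. For $D_{13}$ and $D_{23}$, the first update is already exact.

The run for $D_{12}$ is the run for $D_{13}$ started from the column scaling $\exp(-f/\eta)\propto(1+\theta,1-\theta)$. Up to a scalar, each update maps $(1+x,1-x)$ to $(1-\theta x,1+\theta x)$. After $k$ sweeps, the column sums are exact, and the second row sum is

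$$\frac12+\frac{(1-\theta^2)\theta^{2k}}{2(1-\theta^{4k+2})}.$$

Here $\log(M^{\rm opt}\oslash K)_{ij}$ equals a constant plus $(f_i+f_j)/\eta$. By (17), the computed value is too large by at least $b\,\theta^{2k}$, where $b:=(1-\theta^2)/(2\eta)$.

For each large factor, Proposition 1 shows that $M^{(k)}\oslash M^{\rm opt}=1+\mathcal O((2\rho)^{2k})$, since both matrices have total mass one. It also shows that $\log(M^{\rm opt}\oslash K)$ is constant up to $\mathcal O(\rho)$. By (17), the error in the value is $\mathcal O((2\rho)^{2k})$. Since $\rho=\mathcal O(1/\ell)$, for large $\ell$ this is at most $b\,\theta^{2k}/4$ for all $k\ge1$.

Edge $12$ therefore has the largest computed weight whenever $b\,\theta^{2k}/2>5\cdot2^{-2^\ell}$. This holds for all $k$ up to a constant multiple of $2^\ell$. The last claim follows by applying Proposition 3 to the large factor. ∎

### C. Hardness at Fixed Regularization

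Theorem 3 concerns one algorithm. The next result applies to all algorithms in the bit model.

**Theorem 4.** *Fix $\eta>0$. For binary instances with $s=3$ and distinct weights, finding the optimal tree is PosSLP-hard. So is computing a probability tensor within total variation distance $\theta/10$ of the optimal MSB.*

*Proof.* Given a program for an integer $Z$, use the outputs

$$(p_{12},p_{13},p_{23})=(0,\,4Z-3,\,4Z-1).$$

The last two are odd, and $p_{23}^2-p_{13}^2=16Z-8$. By Theorem 1, the weights are distinct, and the optimal tree omits edge $23$ exactly when $Z>0$.

For large $\ell$, Proposition 3 shows that the same question is decided by comparing the mean of $C_{23}$ with $\frac12-\frac{3\theta}8$. The margin is at least $\theta/8-\mathcal O(1/\ell)>\theta/9$. The test therefore tolerates an error of $\theta/10$ in total variation, and the threshold can be replaced by a fixed nearby rational. ∎

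### D. Matching Upper Bounds

We use three published results.

- A subset of $\mathbb R^k$ defined by polynomial equations of degree at most $D$ has at most $D(2D-1)^{k-1}$ connected components [18].
- Consider a compact connected component of a subset of $\mathbb R^k$, $k\ge2$, defined by $l$ polynomial equations and weak inequalities. Suppose that these polynomials and an objective polynomial have degree at most $2$ and integer coefficients bounded by $H_0\ge2k+2l$. If the minimum of the objective on that component is nonzero, its absolute value is at least $(2^{4+k/2}H_0)^{-k4^k}$ [19, Thm. 1].
- For costs in $[0,3]$, each Sinkhorn update contracts Hilbert's projective metric by a factor of at most $\tanh(3/(2\eta))$ [20].

**Proposition 4.** *Consider $s$ uniform measures on $n$ points, with costs in $\{0,1,2,3\}$.*

*(i) The axis $\eta>0$ splits into at most $s^42^{\mathcal O(n)}$ intervals and points, on each of which the set of optimal trees is constant.*

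*(ii) If $\exp(-1/\eta)$ is a fixed rational, then unequal weights differ by at least $2^{-2^{\mathcal O(n)}}$, and $2^{\mathcal O(n)}$ sweeps suffice for Algorithm 1 to return an optimal tree.*

*Proof.* Put $\zeta:=\exp(-1/\eta)$, so that the entries of $K_e$ lie in $\{1,\zeta,\zeta^2,\zeta^3\}$. The system

$$u_i(K_ev)_i=1,\qquad v_j(K_e^\top u)_j=1,\qquad v_n=1$$

has exactly one nonnegative solution, and that solution is positive. With $W_e:=\prod_iu_iv_i$, we have $g_e=\log n+\frac1n\log W_e$. Introduce a variable for each partial product. Then two quantities $W_e,W_f$ are described by $\mathcal O(n)$ equations of bounded degree in $\mathcal O(n)$ positive variables.

(i) Add the conditions $0<\zeta<1$ and $W_e<W_f$. Express each strict inequality $x>0$ as $xy^2=1$ with a new variable $y$. By [18], the resulting set has $2^{\mathcal O(n)}$ components. Its projection $\{\zeta:g_e<g_f\}$ is thus a union of $2^{\mathcal O(n)}$ intervals. Cut the axis at their endpoints, for each of the fewer than $s^4$ pairs $(e,f)$.

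(ii) For fixed rational $\zeta$, the equations are quadratic. After clearing denominators, they have bounded integer coefficients. Together with nonnegativity, they define a single point. By [19], $W_e-W_f$ is zero or has absolute value at least $2^{-2^{\mathcal O(n)}}$. The product coupling shows that $g_e\le3/\eta$, so $W_e\le\exp(3n/\eta)$. The separation therefore passes to the weights.

The logarithm of each optimal scaling has oscillation at most $3/\eta$. By [20] and (17), the computed weights converge geometrically, with constants independent of $n$. After $2^{\mathcal O(n)}$ sweeps, they preserve every strict inequality between true weights. A spanning tree is minimal exactly when no outside edge is strictly lighter than an edge of its fundamental cycle. Hence the computed tree is optimal. ∎

**Remark 2 (Sharpness).** Proposition 4 matches Theorem 2(ii), and matches Theorem 3 for rational $\exp(-1/\eta)$, up to the constants in the exponents. It also shows that any instance as in Theorem 2(i) needs $n=\Omega(s\log s)$.

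**Remark 3 (What remains easy).** Weights known to within $\varepsilon$ yield a tree whose total weight is within $2(s-1)\varepsilon$ of the minimum. Our instances have doubly exponentially small gaps, so they do not obstruct approximating the optimal *value*. The lower bounds concern the optimal tree and the optimal coupling.

## V. Conclusion

The edge weights of the optimal MSB can simulate arbitrary arithmetic in a function of the regularization parameter, even for uniform measures and binary costs. In the worst case, the regularization path is therefore exponentially long, its constancy is coNP-hard to certify, and Algorithm 1 of [1] needs exponentially many sweeps to return the right tree. We have not determined whether these phenomena occur for squared Euclidean cost in a fixed dimension. The least support size that allows all $s^{s-2}$ trees also remains open: it lies between $\Omega(s\log s)$ and $s^{\mathcal O(1)}$.
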